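\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Exact Criterion for Bounded-Gain Distributed Stabilization of Interdependent Markov Jump Linear Systems with Controllable Modes and Saturating Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a network of interdependent Markov jump linear systems (MJLSs), whose transition rates depend on one another's states, can be stabilized by distributed feedback. We assume that every mode is controllable and that the rates have limits as each subsystem state tends to zero or to infinity. Controllers may be nonlinear and dynamic, but their local gains are bounded, and mean-square stability is required uniformly in the initial state. For every nested information structure, we obtain a necessary and sufficient condition that involves only the limiting rates. Under global information it is a finite list of decoupled linear matrix inequalities. Under local information the same inequalities must also hold for geometric means of the limiting generators. In either case a noisy mode signal is as good as the mode, provided that it distinguishes the modes and is sampled fast enough. Without controllability, we show that the problem is undecidable already for two systems. An example separates global information, local information and the previously known distributed design.
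\end{abstract}

\section{Introduction}

A Markov jump linear system (MJLS) with constant transition rates is mean-square stabilizable exactly when a set of coupled Riccati equations, or an equivalent linear matrix inequality (LMI), has a solution \cite{ji,costa}. The same test was recently shown to be exact for hidden but distinguishable modes \cite{guo}. Decentralized designs for constant rates are also available \cite{xiong}.

Much less is known when the rates depend on the state, as they do when stress makes a failure more likely. Lyapunov conditions are given in \cite{yin,wu}, and LMI conditions for piecewise constant rates in \cite{chit}. Stability in probability can be studied through the generator at the origin \cite{nguyen,shao}. That local analysis does not control second moments, which are sensitive to rare, large excursions.

Peng, Chen and Zhu \cite{peng} introduced a model of coupled infrastructures with two MJLSs, in which the state of each system sets the rates of the other and the modes are seen through noisy signals. They gave sufficient LMIs for centralized and distributed stabilization. Their LMIs use the same Lyapunov matrices in all cells of the state space, and their distributed controllers need the current cell of the other system. This leaves open which interconnections can be stabilized, and what the controllers must tell each other. To our knowledge, no necessary and sufficient condition has been available for either question.

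This paper makes three contributions.
\begin{enumerate}
\item For any number of interdependent MJLSs with controllable modes and saturating rates, and any nested information structure, we characterize uniform stochastic stabilizability with bounded local gains (Theorem~\ref{main}). The rates at states of intermediate size play no role, and no common Lyapunov matrix is needed.
\item For two such systems, we determine the value of communication (Corollary~\ref{two}). With complete sharing, four classical LMI tests decide the problem, and one bit in each direction per arbitrarily long period is enough. With no sharing, the test runs along a curve of geometric means. Whenever the distributed LMIs of \cite{peng} hold, no exchange is needed.
\item If controllability is dropped, no algorithmic criterion exists (Theorem~\ref{undec}).
\end{enumerate}

The main difficulty is that a subsystem can linger at intermediate size, where it may impose arbitrary and rapidly changing rates on its neighbors. Our controller expels it from this range with a short pulse. A jump during the pulse causes a large overshoot, and making the pulse shorter can make the expected damage worse. We handle this with a Lyapunov function that is nearly flat over the range of possible overshoots.

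Several ingredients are borrowed. Controllability of the individual modes was used for almost sure stabilization in \cite{fang}. Geometric means of likelihoods go back to Chernoff \cite{chernoff}, and fractional powers of likelihoods are a standard Bayesian device \cite{walker}. The reduction from probabilistic automata with a reset matrix follows \cite{bt}.

Section~\ref{model} sets up the model, and Section~\ref{frozen} collects tools for constant rates. Section~\ref{dist} proves the criterion and Section~\ref{hard} the undecidability result. Section~\ref{example} works out an example, and Section~\ref{concl} concludes.

\section{Interdependent MJLSs and the Information Model}\label{model}

Consider $N$ systems with constant matrices in each mode,
\begin{equation}\label{sys}
\dot x_k=A_{k,\theta_k}x_k+B_{k,\theta_k}u_k+D_{k,\theta_k}w_k,\quad k=1,\dots,N.
\end{equation}
Write $x=(x_1,\dots,x_N)$, and similarly $\theta$ and $w$. The disturbance $w$ is deterministic and square integrable. The mode $\theta_k$ lies in a finite set $\mathcal S_k$ and jumps according to the generator $Q_k(x(t))$, where $Q_k$ is bounded and Borel. We construct the jumps by thinning independent Poisson clocks of total rate $\bar q$. Throughout, $C$ and $c$ are positive constants that may change from line to line.

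A \emph{pattern} is a vector $\sigma\in\{0,1\}^N$. For $0<r<1$, let
\[
\Omega_\sigma(r)=\{x:\ |x_l|\le r\text{ if }\sigma_l=0,\ |x_l|\ge 1/r\text{ if }\sigma_l=1\}.
\]

\begin{assumption}[Saturating rates]\label{sat}
There are generators $Q_k^\sigma$ such that
\[
\eta(r):=\max_{k,\sigma}\sup_{x\in\Omega_\sigma(r)}\|Q_k(x)-Q_k^\sigma\|\to0\quad\text{as }r\to0.
\]
\end{assumption}

For the piecewise constant rates of \cite{peng}, this holds if each partition has one cell containing a ball about the origin and one cell containing the exterior of a ball.

\begin{assumption}\label{ctrb}
Every pair $(A_{k,i},B_{k,i})$ is controllable.
\end{assumption}

At the times $0,\Delta,2\Delta,\dots$, System $k$ emits a signal $\hat\theta_k\in\mathcal S_k$. It is drawn, with fresh independent randomness, from row $\theta_k$ of a stochastic matrix $\alpha_k^m$. Here $m$ indexes the cell containing $x_k$ in a finite Borel partition. This is a sampled form of the signal in \cite{peng}.

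\begin{assumption}\label{sig}
Each $\alpha_k^m$ has pairwise distinct rows.
\end{assumption}

The partitions, system matrices and observation matrices in the example of \cite{peng} have these three properties.

Station $k$ chooses $u_k$ and observes the systems in a set $\mathcal I_k\ni k$. We require the structure to be \emph{nested}: $l\in\mathcal I_k$ implies $\mathcal I_l\subseteq\mathcal I_k$ (compare \cite{ho}). Any directed communication graph with relaying gives such a structure. Local information is the case $\mathcal I_k=\{k\}$, and global information is the case $\mathcal I_k=\{1,\dots,N\}$.

\begin{definition}\label{adm}
In a controller \emph{with exact modes}, $u_k$ is a causal Borel function of $(x_l,\theta_l)_{l\in\mathcal I_k}$ and of an independent random seed shared by all stations. In a controller \emph{with partial information}, $u_k$ is a causal Borel function of $(x_l,\hat\theta_l)_{l\in\mathcal I_k}$. A controller is \emph{admissible} if it is well posed and, for some $K<\infty$,
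\begin{equation}\label{gain}
|u_k(t)|\le K|x_k(t)|\quad\text{for all }k\text{ and }t.
\end{equation}
Well posed means that, for every $k$, initial state, seed, disturbance and mode path, the equations of the systems in $\mathcal I_k$ have a unique solution, which depends causally and measurably on these data.
\end{definition}

Thus $u_k=G_k(t)x_k$, as in the distributed design of \cite{peng}, but the bounded gain may be scheduled in any causal way. A controller with exact modes can simulate the signals from its seed, so partial information is a special case.

\begin{definition}\label{stab}
The closed loop is \emph{uniformly stochastically stable} if there is a $C$ such that, for $w=0$ and all $x(0),\theta(0)$,
\begin{equation}\label{uss}
\E\int_0^\infty|x(t)|^2dt\le C|x(0)|^2.
\end{equation}
\end{definition}

Stochastic stability in \cite{peng} asks only that the integral be finite. For a linear MJLS with constant rates, the two notions agree.

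We will use the following consequence of Assumption~\ref{sat} twice.

\begin{lemma}\label{couple}
Suppose that $x(t)\in\Omega_\sigma(r)$ on $[0,T]$ almost surely. Then, outside an event of probability at most $CT\eta(r)$, the modes coincide on $[0,T]$ with independent Markov chains that have generators $Q_k^\sigma$ and are independent of the seed.
\end{lemma}
\begin{proof}
Thin the same clocks with $Q_k(x(t))$ and with $Q_k^\sigma$. While the two paths agree, they separate at rate at most $C\eta(r)$.
\end{proof}

\section{Stability Analysis and Control of the Limiting MJLSs}\label{frozen}

In this section we fix one system $\dot x=A_\theta x+B_\theta u$ and drop its index. We allow $Q=(q_{ij})$ to be any Metzler matrix, that is, any matrix with nonnegative off-diagonal entries. Its Perron eigenvalue is denoted by $\rho(Q)$.

\begin{definition}
$Q$ is \emph{feasible} for the system if there are $X_i\succ0$ and $Y_i$ such that, for all $i$,
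\begin{equation}\label{lmi}
\begin{aligned}
&A_iX_i+X_iA_i\T+B_iY_i+Y_i\T B_i\T\\
&\qquad+q_{ii}X_i+\sum_{j\ne i}q_{ij}X_iX_j^{-1}X_i\prec0.
\end{aligned}
\end{equation}
\end{definition}

A Schur complement turns \eqref{lmi} into an LMI, so its solutions form a convex set. With $P_i=X_i^{-1}$ and $G_i=Y_iP_i$, it reads
\begin{equation}\label{lyap}
(A_i+B_iG_i)\T P_i+P_i(A_i+B_iG_i)+\sum_jq_{ij}P_j\prec0.
\end{equation}
Among Metzler matrices, feasibility is therefore an open condition and is preserved when entries are decreased.

Give a mode path on $[0,t]$ the weight
\[
\ell_t^Q=\exp\Big(\int_0^tq_{\theta(v)\theta(v)}dv\Big)\prod_{\text{jumps }i\to j}q_{ij}.
\]
For a function of the path up to time $t$, let $\E^Q$ denote its integral against $\ell_t^Q$ over all mode sequences and jump times, with $\theta(0)$ fixed. If $Q$ is a generator, this is the usual expectation. In general, it is the expectation for the generator with the same off-diagonal entries, weighted by $\exp\int_0^t\varsigma_{\theta(v)}dv$, where $\varsigma_i=\sum_jq_{ij}$. Dynkin's formula takes the form
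\begin{equation}\label{dynkin}
\frac{d}{dt}\E^QV=\E^Q\Big[\dot V+q_{\theta\theta}V+\sum_{j\ne\theta}q_{\theta j}V^{(j)}\Big],
\end{equation}
where $\dot V$ is the derivative between jumps and $V^{(j)}$ is the value after a jump to $j$. Our functions $V$ grow at most exponentially in the number of jumps, so all terms are integrable. Put
\[
J_T^Q(u)=\int_0^T\E^Q\big[|x(t)|^2+|u(t)|^2\big]dt.
\]

\begin{lemma}\label{ric}
$Q$ is feasible if and only if there is a $C$ such that, for every $T$, every unit vector $x(0)$ and every $\theta(0)$, some causal, possibly randomized, control has $J_T^Q(u)\le C$.
\end{lemma}
\begin{proof}
If \eqref{lyap} holds, then $u=G_\theta x$ makes $\E^Q[x\T P_\theta x]$ decay exponentially, by \eqref{dynkin}.

Conversely, the finite-horizon jump linear quadratic theorem \cite{ji,costa} says that the minimal cost from $(\xi,i)$ is $\xi\T\Pi_i(T)\xi$, where $\Pi_i(0)=0$ and
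\begin{equation}\label{riccati}
\dot\Pi_i=A_i\T\Pi_i+\Pi_iA_i+\sum_jq_{ij}\Pi_j+I-\Pi_iB_iB_i\T\Pi_i.
\end{equation}
It applies to Metzler $Q$ after multiplying $x$ and $u$ by $\exp(\frac12\int\varsigma_\theta)$. Conditioning on the seed shows that randomization does not lower the cost. Hence $\Pi_i(T)$ is nondecreasing and bounded, and it converges to an equilibrium $P_i\succ0$ of \eqref{riccati}. With $G_i=-B_i\T P_i$, the left side of \eqref{lyap} equals $-I-G_i\T G_i$.
\end{proof}

A station may also observe modes that do not enter its own dynamics. Write $Q\oplus R=Q\otimes I+I\otimes R$, and let the system matrices in mode $(i,l)$ be $(A_i,B_i)$.

\begin{lemma}\label{prod}
For Metzler $Q$ and $R$, the matrix $Q\oplus R$ is feasible if and only if $Q+\rho(R)I$ is feasible.
\end{lemma}
\begin{proof}
Let $\rho=\rho(R)$, and let $(P_i,G_i)$ solve \eqref{lyap} for $Q+\rho I$. For $\epsilon>0$, the vector $v=((\rho+\epsilon)I-R)^{-1}\one$ is positive and satisfies $Rv\le(\rho+\epsilon)v$. For small $\epsilon$, the matrices $(v_lP_i,G_i)$ solve \eqref{lyap} for $Q\oplus R$.

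Conversely, take $v\ge0$ with $Rv=\rho v$ and $\max_lv_l=1$. Let $\Pi$ solve \eqref{riccati} for $Q+\rho I$, and set $V=v_l\,x\T\Pi_i(T-t)x$ in mode $(i,l)$. For $Q\oplus R$, the bracket in \eqref{dynkin} equals
\[
v_l\big(|u+B_i\T\Pi_ix|^2-|x|^2-|u|^2\big)\ge-|x|^2-|u|^2.
\]
Starting at an $l$ with $v_l=1$, we get $\xi\T\Pi_i(T)\xi\le J_T^{Q\oplus R}(u)$ for every control. Now apply Lemma~\ref{ric} to both matrices.
\end{proof}

Let $(Q^\sigma)_{\sigma\in\Sigma}$ be a finite family of Metzler matrices, and let $s$ be a probability vector on $\Sigma$. With $0^0=1$, define the \emph{geometric mean} $Q^{[s]}$ by
\begin{equation}\label{gm}
q^{[s]}_{ij}=\prod_\sigma(q^\sigma_{ij})^{s_\sigma}\quad(i\ne j),\qquad q^{[s]}_{ii}=\sum_\sigma s_\sigma q^\sigma_{ii}.
\end{equation}
This operation commutes with $\oplus$. The path weight of $Q^{[s]}$ is $\prod_\sigma(\ell_t^{Q^\sigma})^{s_\sigma}$, so the arithmetic-geometric mean inequality gives
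\begin{equation}\label{amgm}
J_T^{Q^{[s]}}(u)\le\sum_\sigma s_\sigma J_T^{Q^\sigma}(u).
\end{equation}

\begin{lemma}\label{temper}
Suppose that every $Q^{[s]}$ is feasible. Then there is a feedback $u=G_{\theta(t)}(s(t))x$ such that
\[
\E^{Q^\sigma}|x(t)|^2\le Ce^{-ct}|x(0)|^2\quad\text{for all }\sigma\in\Sigma.
\]
Each $G_i$ is smooth on the simplex. The vector $s(t)$ is a Lipschitz function of the jump counts and occupation times of the mode path on $[0,t]$.
\end{lemma}
\begin{proof}
Add $\epsilon_0>0$ to all off-diagonal entries of all $Q^\sigma$. For small $\epsilon_0$, every geometric mean is still feasible. Otherwise there would be infeasible means along a sequence with $\epsilon_0\to0$ and $s\to s^*$. Any limit point of these means is entrywise at most $Q^{[s^*]}$, hence feasible, which contradicts openness. The change only increases path weights. We may therefore assume that all off-diagonal entries are positive.

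Now $Q^{[s]}$ is continuous in $s$, so a solution of \eqref{lmi} at one point remains a solution nearby. By convexity, a smooth partition of unity gives smooth solutions $X_i(s),Y_i(s)$. By compactness, the corresponding $P_i(s),G_i(s)$ make the left side of \eqref{lyap} at most $-2cP_i(s)$.

For $\epsilon>0$, set
\[
s_\sigma(t)=\frac{(\ell_t^{Q^\sigma})^\epsilon}{\sum_{\sigma'}(\ell_t^{Q^{\sigma'}})^\epsilon}.
\]
This has the stated Lipschitz property. In mode $i$ we have $\dot s_\sigma=\epsilon s_\sigma(q^\sigma_{ii}-q^{[s]}_{ii})$. A jump from $i$ to $j$ changes $s_\sigma$ to
\[
s'_\sigma=s_\sigma\Big(\frac{q^\sigma_{ij}}{m_{ij}}\Big)^{\epsilon},\qquad m_{ij}=\Big(\sum_{\sigma'}s_{\sigma'}(q^{\sigma'}_{ij})^\epsilon\Big)^{1/\epsilon}.
\]
Fix $\sigma$ and let $V=s_\sigma^{-1/\epsilon}x\T P_\theta(s)x$. For $Q^\sigma$, the bracket in \eqref{dynkin} is $s_\sigma^{-1/\epsilon}x\T\Psi x$, where $\bar A_i=A_i+B_iG_i(s)$ and
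\[
\Psi=\bar A_i\T P_i+P_i\bar A_i+\tfrac{d}{dt}P_i(s)+q^{[s]}_{ii}P_i+\sum_{j\ne i}m_{ij}P_j(s').
\]
The quantities $\dot s$, $s'-s$ and $m_{ij}-q_{ij}^{[s]}$ are $O(\epsilon)$ uniformly on the simplex. Thus $\Psi\preceq-cP_i(s)$ for small $\epsilon$, and $\E^{Q^\sigma}V(t)\le e^{-ct}V(0)$. The claim follows because $s_\sigma\le1$ and $s_\sigma(0)=1/|\Sigma|$.
\end{proof}

\section{Distributed Stabilization of the Network}\label{dist}

We first show that the gains above can be implemented from the signals.

\begin{lemma}\label{estimate}
Under Assumption~\ref{sig}, the following hold in \eqref{sys}, uniformly over initial conditions, disturbances and the other inputs.
\begin{enumerate}
\item[(a)] From $x_k$ and its signals in a window of length $b$, one can estimate $\theta_k$ so that the event ``$\theta_k$ is constant in the window and the estimate is wrong'' has probability at most $C\Delta/b$.
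\item[(b)] Fix $T,\gamma>0$ and a gain for System $k$ of the form in Lemma~\ref{temper}, driven by the modes in $\mathcal I_k$. Let $\Phi$ be its closed-loop transition matrix on $[0,T]$ along the realized mode path. For all small $\Delta$, station $k$ can compute from partial information a gain with the same bound whose transition matrix satisfies $\E\|\tilde\Phi-\Phi\|^2\le\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in the Appendix.
\end{proof}

For $\tau\in\{0,1\}^{\mathcal I_k}$, let $\Sigma(\tau)$ be the set of patterns that agree with $\tau$ on $\mathcal I_k$. For a probability vector $s$ on $\Sigma(\tau)$, let $Q_l^{[s]}$ be the geometric mean of $(Q_l^\sigma)_{\sigma\in\Sigma(\tau)}$. We write $\mathbf 0$ for the zero pattern.

\begin{theorem}\label{main}
Let Assumptions~\ref{sat}--\ref{sig} hold, and let the information structure be nested. The following are equivalent.
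\begin{enumerate}
\item[(i)] Some admissible controller with exact modes makes \eqref{sys} uniformly stochastically stable.
\item[(ii)] For every $k$, the generator $Q_k^{\mathbf 0}$ is feasible for System $k$, and so is
\begin{equation}\label{crit}
Q_k^{[s]}+\sum_{l\in\mathcal I_k\setminus\{k\}}\rho\big(Q_l^{[s]}\big)I
\end{equation}
for every $\tau\in\{0,1\}^{\mathcal I_k}$ with $\tau_k=1$ and every probability vector $s$ on $\Sigma(\tau)$.
\item[(iii)] For all sufficiently small $\Delta$, some admissible controller with partial information gives
\[
\E|x(t)|^2\le Ce^{-ct}|x(0)|^2\quad\text{when }w=0,
\]
and $\E\int_0^\infty|x|^2dt<\infty$ for every square integrable $w$, from all initial conditions.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Put $\mathbf Q_k^\sigma=\bigoplus_{l\in\mathcal I_k}Q_l^\sigma$. Perron eigenvalues add under $\oplus$. By Lemma~\ref{prod}, the matrix \eqref{crit} is therefore feasible if and only if $\mathbf Q_k^{[s]}$ is. Likewise, $Q_k^{\mathbf 0}$ is feasible if and only if $\mathbf Q_k^{\mathbf 0}$ is.

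\medskip\noindent\textbf{(i) implies (ii).}
Let $w=0$. By \eqref{gain}, there is a $K'$ such that, on every path,
\begin{equation}\label{twosided}
e^{-K't}|x_l(0)|\le|x_l(t)|\le e^{K't}|x_l(0)|.
\end{equation}
Fix $k$, a $\tau$ with $\tau_k=1$, a horizon $T$, initial modes, and unit vectors $\xi_1,\dots,\xi_N$. For each $\sigma\in\Sigma(\tau)$, start the network at $x_l(0)=R\sigma_l\xi_l$, with $R$ large.

These initial states agree on $\mathcal I_k$, and by nestedness the systems in $\mathcal I_k$ form a closed set of equations. Hence $(x_k,u_k)/R$ is \emph{the same} causal function of the seed and of $(\theta_l)_{l\in\mathcal I_k}$ for all $\sigma\in\Sigma(\tau)$. It is a trajectory of System $k$ from $\xi_k$.

By \eqref{uss}, the expected cost of this trajectory in the network is at most $C_0=(1+K^2)NC$. By \eqref{twosided}, its cost on $[0,T]$ has a pathwise bound independent of $R$, and $x$ stays in $\Omega_\sigma(e^{K'T}/R)$. For large $R$, Lemma~\ref{couple} thus gives
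\[
J_T^{\mathbf Q_k^\sigma}(u_k/R)\le C_0+1\quad\text{for all }\sigma\in\Sigma(\tau).
\]
By \eqref{amgm}, the same bound holds for every $\mathbf Q_k^{[s]}$. Since $C_0$ does not depend on $T$, Lemma~\ref{ric} shows that $\mathbf Q_k^{[s]}$ is feasible.

For $\mathbf Q_k^{\mathbf 0}$, take $x_k(0)=R\xi_k$ and all other states zero, and repeat the argument with $R\to0$.

\medskip\noindent\textbf{(ii) implies (iii).}

\emph{Step 1: Nominal gains.} For each $k$ and each $\tau$ with $\tau_k=1$, apply Lemma~\ref{temper} to $(\mathbf Q_k^\sigma)_{\sigma\in\Sigma(\tau)}$ and call the result the $\tau$-gain. Apply it also to the single generator $Q_k^{\mathbf 0}$ and call the result the inner gain. Choose $T\ge1$ so large that each of these finitely many gains achieves
\begin{equation}\label{sixteen}
\E|x_k(T)|^2\le\tfrac1{16}|x_k(0)|^2
\end{equation}
under each generator for which it was designed.

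Let $K_0$ bound these gains. Choose $\Gamma\ge2$ bounding all transition matrices within $[0,T]$, forward and backward, for all mode paths and all gains of norm at most $K_0$. Choose $r$ so small that $2\Gamma\sqrt N\,r<1$ and that the probability in Lemma~\ref{couple} for $\Omega_\sigma(2\Gamma r)$ is at most $1/(32\Gamma^2)$. Set
\[
p=\frac1{8(\Gamma^2+3)},
\]
and choose $h\in(0,1]$ with $\bar qh\le p/2$. Let $\Delta$ be small enough that Lemma~\ref{estimate}(b) holds for all nominal gains with $\gamma=1/32$, and that the error probability in Lemma~\ref{estimate}(a) with $b=h/2$ is at most $p/2$. One more parameter, $\delta\in(0,r)$, will be fixed in Step 4.

\emph{Step 2: The controller.} Divide time into epochs of length $T$. Each station restarts at the beginning of an epoch, which we take as time $0$. Call System $l$ \emph{low} if $|x_l(0)|<r$, \emph{high} if $|x_l(0)|>1/r$, and \emph{intermediate} otherwise.
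\begin{itemize}
\item A low station applies the inner gain.
\item A high station $k$ applies the $\tau$-gain, where $\tau$ marks the high systems in $\mathcal I_k$.
\item An intermediate station applies zero input on $[0,h/2)$ and estimates its mode. If $|x_k(h/2)|\le2\Gamma/r$, it then applies the open-loop minimum-energy input that would steer $x_k$ to zero at time $h$ in the estimated mode. It switches this pulse off as soon as $|x_k|\le\delta/(2\Gamma)$, and at time $h$ at the latest. At all other times its input is zero.
\end{itemize}
The gains in the first two cases are implemented by Lemma~\ref{estimate}(b). The pulse exists by Assumption~\ref{ctrb}. Its amplitude has a bound $U$ that \emph{does not depend on $\delta$}. The controller is well posed, and \eqref{gain} holds with $K=\max\{K_0,2\Gamma U/\delta\}$.

\emph{Step 3: One epoch.} Condition on the past. Let $x$ and $x^+$ be the states at the two ends of the epoch, and let $e$ be the $L^2$ norm of $w$ over the epoch. Under gains bounded by $K_0$, the response to $w$ is at most $C_1e$, where $C_1=\Gamma\sqrt T\max\|D_{k,i}\|$. Pulses are bounded and occur only if $|x|\ge r$. So, for any $e$,
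\begin{equation}\label{crude}
\sup_{0\le t\le T}|x(t)|\le C(|x|+e).
\end{equation}

Now assume $C_1e\le\delta/(2\Gamma)$. Put $y_k=x_k^+$ if System $k$ is intermediate. Otherwise put $y_k=\tilde\Phi_kx_k$, where $\tilde\Phi_k$ is its realized transition matrix, so that $|y_k|\le\Gamma|x_k|$. Then
\begin{equation}\label{split}
x^+=y+d,\qquad|d|\le C_1e.
\end{equation}

Suppose first that no system is intermediate, and let $\sigma$ mark the high ones. The state stays in $\Omega_\sigma(2\Gamma r)$ throughout the epoch. By \eqref{sixteen} and Lemmas~\ref{couple} and \ref{estimate}(b),
\[
\E|y_k|^2\le2\big(\tfrac1{16}+\tfrac1{32}+\tfrac1{32}\big)|x_k|^2=\tfrac14|x_k|^2
\]
for every high system, and for every system if $\sigma=\mathbf 0$. If $\sigma\ne\mathbf 0$, then $|x|>1$, and the low systems contribute at most $N\Gamma^2r^2\le|x|^2/4$ to $|y|^2$. In both cases,
\begin{equation}\label{half}
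\E|y|^2\le\tfrac12|x|^2.
\end{equation}

Suppose next that System $k$ is intermediate. Then $|y_k|\le M$, where $M=\Gamma/r+\Gamma TU\max\|B_{l,i}\|+r$ does not depend on $\delta$. With probability at least $1-p$, its mode is constant on $[0,h]$ and is estimated correctly. On this event the pulse is started, since $|x_k(h/2)|\le\Gamma/r+r$. If it ran until time $h$, it would leave $|x_k(h)|\le C_1e\le\delta/(2\Gamma)$. So it ends with $|x_k|\le\delta/(2\Gamma)$, and then $|y_k|\le\delta/2+C_1e\le\delta$. Thus
\begin{equation}\label{reset}
|y_k|\le M,\qquad\Pr\big[|y_k|\le\delta\big]\ge1-p.
\end{equation}

\emph{Step 4: A Lyapunov function.} Let $Z=\max\{2,NM^2/r^2\}$ and $\kappa=\log2/\log Z\in(0,1]$. Define
\[
f(\zeta)=\min\{\zeta,\zeta^\kappa\}+\zeta/Z,\qquad\zeta\ge0.
\]
This function is concave and increasing, with $f(0)=0$. Hence it is subadditive, and $f(a\zeta)\le af(\zeta)$ for $a\ge1$. Moreover,
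\begin{equation}\label{fprop}
\begin{gathered}
\zeta/Z\le f(\zeta)\le2\zeta,\qquad f(\zeta/2)\le2^{-\kappa}f(\zeta),\\
f(1)\ge1,\qquad f(Z)=3.
\end{gathered}
\end{equation}
Define $\beta>0$ by $\Gamma^{N\beta}=2^{\kappa/2}$, and set $\delta=rp^{1/\beta}$. This choice is not circular, because $M$ does not depend on $\delta$. Let
\[
\psi(\xi)=\Big(\frac{\min\{r,\max\{\delta,|\xi|\}\}}{r}\Big)^\beta
\]
and
\[
V(x)=f\Big(\frac{|x|^2}{r^2}\Big)\prod_{k=1}^N\psi(x_k).
\]
The weight $\psi$ equals $p$ for $|\xi|\le\delta$ and $1$ for $|\xi|\ge r$, so $c|x|^2\le V(x)\le C|x|^2$. For a low or high system, $\psi(y_k)\le\Gamma^\beta\psi(x_k)$. These systems together increase the product by a factor of at most $2^{\kappa/2}$.

If no system is intermediate, then Jensen's inequality, \eqref{half} and \eqref{fprop} give
\begin{equation}\label{drift}
\E V(y)\le2^{-\kappa/2}V(x).
\end{equation}

If System $k$ is intermediate, then $\zeta=|x|^2/r^2\ge1$. On every path,
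\[
f(|y|^2/r^2)\le f(\Gamma^2\zeta+Z)\le(\Gamma^2+3)f(\zeta).
\]
Every intermediate system starts with the maximal weight $1$, and \eqref{reset} gives $\E\psi(y_k)\le2p$. Therefore
\[
\E V(y)\le2p(\Gamma^2+3)2^{\kappa/2}V(x)=\tfrac14\,2^{\kappa/2}V(x).
\]
Since $\kappa\le1$, inequality \eqref{drift} holds in this case too.

\emph{Step 5: Iteration.} If $w=0$, then $x^+=y$. Iterating \eqref{drift} and using \eqref{crude} gives exponential mean-square decay.

For general $w$, note that $\psi(y_k+d_k)\le(1+|d|/\delta)^\beta\psi(y_k)$. For any $\epsilon>0$, we also have
\[
f\Big(\frac{|y+d|^2}{r^2}\Big)\le(1+\epsilon)f\Big(\frac{|y|^2}{r^2}\Big)+2\Big(1+\frac1\epsilon\Big)\frac{|d|^2}{r^2}.
\]
Take $\epsilon$ small. By \eqref{split} and \eqref{drift}, there is an $e_*>0$ such that
\[
\E V(x^+)\le2^{-\kappa/4}V(x)+Ce^2\quad\text{whenever }e\le e_*.
\]
The numbers $e^2$ are summable over the epochs. So only finitely many epochs have $e>e_*$, and in those \eqref{crude} gives $V(x^+)\le C(V(x)+e^2)$. It follows that $\sum_n\E V(x(nT))<\infty$. A last use of \eqref{crude} gives $\E\int_0^\infty|x|^2dt<\infty$.
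\end{proof}

We now specialize to the interconnection of \cite{peng}: $N=2$, and the rates of each system depend only on the state of the other. Let $\Lambda_k^0$ and $\Lambda_k^\infty$ be the limits of $Q_k$ as that state tends to zero and to infinity. For $s\in[0,1]$, let $\Lambda_k^{[s]}$ be their geometric mean with weights $(1-s,s)$. ``Stabilizable'' refers to the equivalent properties (i) and (iii).

\begin{corollary}\label{two}
Let Assumptions~\ref{sat}--\ref{sig} hold for such a pair.
\begin{enumerate}
\item[(a)] It is stabilizable with global information if and only if $\Lambda_k^0$ and $\Lambda_k^\infty$ are feasible for System $k$, $k=1,2$. In that case it suffices for each station to observe its own state and signals, and to receive one bit from the other every $T$ time units, for any sufficiently large $T$.
\item[(b)] It is stabilizable with local information if and only if $\Lambda_k^{[s]}$ is feasible for System $k$ for all $s\in[0,1]$, $k=1,2$.
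\item[(c)] If the LMIs of \cite[Theorem 2]{peng} hold, then it is stabilizable with local information.
\end{enumerate}
\end{corollary}
\begin{proof}
With global information, each $\Sigma(\tau)$ is a single pattern and the Perron terms in \eqref{crit} vanish. The $\tau$-gain can then be designed on $\mathcal S_k$ alone. In Step 2, a station only needs to learn whether the other system is high. Step 1 allows any large $T$, with the gain bound and $\Delta$ depending on $T$. This proves (a). Part (b) is the case $\mathcal I_k=\{k\}$.

The LMIs in (c) imply \eqref{lmi} for $\Lambda_k^0$ and $\Lambda_k^\infty$ with the same $X_i$. Averaging the two inequalities shows that $(1-s)\Lambda_k^0+s\Lambda_k^\infty$ is feasible. This matrix dominates $\Lambda_k^{[s]}$ entrywise, so (b) applies.
\end{proof}

\textit{Remark (testing the condition):} Under global information, if $Q_k$ depends on $d$ subsystem states, then (ii) consists of at most $2^d$ LMI tests for station $k$. Each has the size of System $k$ alone. The condition in (b) also has a finite certificate. It holds if and only if, for some $L$, each consecutive pair $\Lambda_k^{[n/L]},\Lambda_k^{[(n+1)/L]}$, $0\le n<L$, has a common solution of \eqref{lmi}. Sufficiency holds because the entries are convex in $s$. Necessity follows from their upper semicontinuity and the compactness of $[0,1]$.

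\textit{Remark (scope):} The necessity proof uses both the uniform constant in \eqref{uss} and the local bound \eqref{gain}. It does not cover laws in which $u_1$ can be of the order of $|x_2|$ while $x_1$ is small. The gain $K$ in the sufficiency proof may be very large, and no finite $L^2$ gain from $w$ to $x$ is claimed.

\section{Undecidability without Controllability}\label{hard}

Without Assumption~\ref{ctrb}, the rates at intermediate states do matter, and no computable condition can take the place of (ii).

We use the undecidability of the emptiness problem for probabilistic automata \cite{paz,bc}. Its data are rational column-stochastic matrices $M_1,\dots,M_m$ of size $n$, a rational probability vector $z_0$, a vector $g\in\{0,1\}^n$ and a rational $\lambda$. No algorithm decides whether
\begin{equation}\label{word}
g\T M_{i_\nu}\cdots M_{i_1}z_0>\lambda
\end{equation}
for some word $i_1\cdots i_\nu$, $\nu\ge0$. We pass from matrix products to continuous time in dimension $2n$. A passage of this kind is used in \cite{switched} for deterministic switched systems.

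\begin{theorem}\label{undec}
It is undecidable whether two interdependent MJLSs with rational data, no inputs and no disturbances are stochastically stable, either in the sense of Definition~\ref{stab} or in that of \cite{peng}. This remains true when System 1 is scalar with two modes, $Q_2$ is constant, $Q_1$ depends only on whether $x_2$ lies in a compact polytope not containing the origin, and condition (ii) of Theorem~\ref{main} holds.
\end{theorem}

\begin{proof}
Put $M_0=z_0\one\T$ and $x_2=(y,z)\in\mathbb R^{2n}$. System 2 has \emph{live} modes $0,\dots,m,*$ and an absorbing mode $\dagger$, with
\[
(\dot y,\dot z)=\begin{cases}
(M_iz-y,\ 0)&\text{in mode }i\in\{0,\dots,m\},\\
(0,\ y-z)&\text{in mode }*,\\
(-y,\ -z)&\text{in mode }\dagger.
\end{cases}
\]
Each live mode jumps to every other live mode at rate $1$, and to $\dagger$ at rate $2$. The norm $\max\{\|y\|_1,\|z\|_1\}$ never increases, and it decays exponentially in mode $\dagger$. So System 2 satisfies \eqref{uss}. The set
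\[
\mathcal Z=\{y,z\ge0:\ \one\T y,\ \one\T z\in[1,2]\}
\]
is invariant in the live modes. Let
\[
\mathcal U=\{(y,z)\in\mathcal Z:\ g\T z\le\lambda\one\T z\}.
\]

System 1 obeys $\dot x_1=x_1$ in mode 1 and $\dot x_1=-x_1$ in the absorbing mode 2. It leaves mode 1 at rate $0$ if $x_2\in\mathcal U$, and at rate $3$ otherwise. Assumption~\ref{sat} holds, with limiting generators that do not depend on the pattern. Both limiting systems are mean-square stable, System 1 because $3>2$. Hence (ii) holds.

Suppose that no word satisfies \eqref{word}. Start with $\theta_1=1$, a live mode, and $y=z=z_0$. The closed convex hull of the vectors $M_{i_\nu}\cdots M_{i_1}z_0$ is mapped into itself by $M_0,\dots,M_m$. So $y$ and $z$ stay in it, and $x_2\in\mathcal U$ until mode $\dagger$ is entered. Therefore $\E|x_1(t)|^2\ge e^{2t}e^{-2t}|x_1(0)|^2$, and the pair is unstable in both senses.

Suppose instead that a word satisfies \eqref{word}. Consider first System 2 with mode $\dagger$ removed. We claim that there are $L$ and $\pi_0>0$ such that, from any initial condition, $x_2$ spends at least one time unit of $[0,L]$ outside $\mathcal U$ with probability at least $\pi_0$.

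This occurs if $x_2$ avoids $\mathcal U$ on $[0,1]$. Otherwise, restart at the hitting time, when $x_2\in\mathcal Z$. With probability bounded below, mode $0$ is reached within one time unit, and the modes
\[
0,\ *,\ i_1,\ *,\ \dots,\ i_\nu,\ *
\]
are then held for times in $[H,H+1]$. As $H\to\infty$, the value of $z$ during the last time unit of this sequence approaches $\mu M_{i_\nu}\cdots M_{i_1}z_0$ for some $\mu\in[1,2]$, uniformly over $\mathcal Z$. For a fixed large $H$, this puts $x_2$ outside $\mathcal U$ and proves the claim.

Let $O_t$ be the time spent outside $\mathcal U$ up to $t$. For the live process, the claim and the Markov property give $\E e^{-3O_t}\le Ce^{-ct}$, and we may take $c<1$. The time $S$ at which $\dagger$ is entered is either zero or exponential of rate $2$, independently of the live process. After $S$, the state spends at most $\log2$ time units in $\mathcal U$. Hence the time $S_1$ at which System 1 leaves mode 1 satisfies
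\[
\Pr[S_1>t]\le C\,\E\big[e^{-c\min\{S,t\}-3(t-S)^+}\big]\le Ce^{-(2+c)t},
\]
uniformly in the initial condition. Since $\int_0^\infty|x_1|^2dt\le e^{2S_1}|x_1(0)|^2$, the pair satisfies \eqref{uss} and is stable in both senses.
\end{proof}

\section{Numerical Example}\label{example}

We give an example that can be solved in closed form. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Let $c_i$, $i\in\mathbb Z_3$, be unit vectors such that $c_{i\pm1}=-\frac12c_i\pm\frac{\sqrt3}2Jc_i$. Both systems have the controllable modes
\[
A_i=\frac a2I+\frac{\sqrt3}{40}J,\qquad B_i=Jc_i,
\]
where $a$ is a growth parameter. The rates $(q_+,q_-)$ of the jumps $i\to i\pm1$ are $(9,1)$ when the other state has norm less than $1$, and $(1,9)$ otherwise. The signals are arbitrary, subject to Assumption~\ref{sig}.

Consider a matrix with diagonal $-10$ and positive rates $q_\pm$. We claim that it is feasible if and only if
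\[
F(v)=a-10+\tfrac v{10}+q_+\big(\tfrac12+v\big)^2+q_-\big(\tfrac12-v\big)^2
\]
is negative for some $v$. By Finsler's lemma, \eqref{lyap} holds for some $G_i$ exactly when the form $x\T(A_i\T P_i+P_iA_i+\sum_jq_{ij}P_j)x$ is negative on the line $B_i\T P_ix=0$. This line contains a vector $x=c_i-\frac{2v}{\sqrt3}Jc_i$, for which
\[
P_ix=p_ic_i,\quad 2c_i\T A_ix=a+\tfrac v{10},\quad c_{i\pm1}\T x=-\big(\tfrac12\pm v\big),
\]
where $p_i=1/(c_i\T P_i^{-1}c_i)$. Also $P_j\succeq p_jc_jc_j\T$. At an $i$ with the smallest $p_i$, the form is therefore at least $p_iF(v)$, so $F(v)<0$. Conversely, given such a $v$, take $P_i=c_ic_i\T+\epsilon n_in_i\T$, with $n_i$ a unit normal to $x$. The form then equals $F(v)+O(\epsilon)$.

Minimizing $F$ gives the feasibility condition
\[
a<10-\frac{q_+q_-}{q_++q_-}+\frac{0.2(q_+-q_-)+0.01}{4(q_++q_-)}.
\]
The last term is below $0.05$ in absolute value in all the cases that follow. The quantity $q_+q_-/(q_++q_-)$ equals $0.9$ at the two limiting generators. Along their geometric means it is largest at $(3,3)$, where it equals $1.5$. At their arithmetic mean $(5,5)$ it equals $2.5$. Corollary~\ref{two} and its proof give the following ranges, with endpoints accurate to $0.05$.

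\begin{center}
\begin{tabular}{ll}
\hline
Design & Range of $a$\\
\hline
Distributed LMIs of \cite{peng} & only if $a<7.5$\\
Local information & if and only if $a<8.5$\\
One bit per period & if and only if $a<9.1$\\
Global information & if and only if $a<9.1$\\
\hline
\end{tabular}
\end{center}

The three endpoints are $10$ minus half the arithmetic, geometric and harmonic means of $9$ and $1$. At $a=8$, the distributed LMIs of \cite{peng} fail although no communication is needed. At $a=8.8$, no admissible local controller achieves uniform stochastic stability, while an arbitrarily small bit rate suffices.

The example also explains the Perron terms in \eqref{crit}. Let $a=8.8$, and let station 1 observe a third system whose two modes alternate at rate $\omega$ when $|x_2|<1$ and at rate $4\omega$ otherwise. This adds $\omega(4^s-1-3s)I$ to its test, a negative multiple of $I$ for $0<s<1$. The test already holds near $s=0$ and $s=1$, so for large $\omega$ it holds for all $s$. Station 1 can thus meet its part of (ii) by watching a system that has no influence on it.

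\section{Conclusion}\label{concl}

We have characterized uniform stochastic stabilizability with bounded local gains for interdependent MJLSs with controllable modes and saturating rates, under every nested information structure. The criterion depends only on the limiting generators. It identifies exactly what is lost without communication, and it is unchanged when the modes are replaced by distinguishing signals sampled fast enough. Without controllability the problem is undecidable. The best decay rate under a prescribed gain bound or sampling period remains open, as does the case of rates that depend on the direction of a large state.

\appendices
\section{Proof of Lemma~\ref{estimate}}

(a) Distinct probability vectors are linearly independent. So for each cell $m$ and each pair $i\ne j$, there is a function $g^m_{ij}=-g^m_{ji}$ on $\mathcal S_k$ with mean $1$ under row $i$ of $\alpha_k^m$ and mean $-1$ under row $j$. Let $S_{ij}$ be the sum of $g^m_{ij}(\hat\theta_k)$ over the $n\ge b/\Delta-1$ samples in the window, using the current cell at each sample. Output $i$ if $S_{ij}>0$ for all $j\ne i$, and a default value if there is no such $i$.

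Subtract from each term its conditional mean given the past and the current state and mode. The resulting sum is a martingale with variance at most $Cn$. If the mode equals $i$ throughout the window, the conditional means in $S_{ij}$ add up to $n$. An error then forces one of the martingales to have absolute value at least $n$. Chebyshev's inequality bounds the probability of this by $C/n$.

(b) Divide the epoch into windows of length $b$, and estimate each mode in $\mathcal I_k$ in each window. Accept a value when two consecutive windows agree on it. Use zero gain until time $2b$, and extend the estimate held at that time (a default if none was accepted) back to time $0$. After time $2b$, evaluate the given gain on the estimated path. This defines a causal gain $\tilde G$ with the same bound as the true-path gain $G$.

Consider the event that all of the following hold on $[0,T]$:
\begin{itemize}
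\item the network makes at most $n_0$ jumps;
\item these jumps are more than $4b$ from one another and from time $0$;
\item every estimate from a window without a jump is correct.
\end{itemize}
The jumps are a subset of a Poisson process of rate $\bar q$. By (a), the complement of this event has probability at most
\[
\bar qT/n_0+Cb+C\Delta/b^2.
\]
On the event, the estimated path repeats the true jumps in the same order, each with a delay of at most $3b$. The current modes and jump counts therefore agree outside a set of times of measure at most $3n_0b$, and the occupation times differ by at most $3n_0b$. The Lipschitz property in Lemma~\ref{temper} gives $\int_0^T\|\tilde G-G\|dt\le C(n_0+1)b$. Variation of constants then gives $\|\tilde\Phi-\Phi\|\le C(n_0+1)b$. Off the event, both matrices are bounded. Choosing $n_0$ large, then $b$ small, and then $\Delta$ small proves the claim. \qed

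\begin{thebibliography}{99}

\bibitem{ji} Y. Ji and H. J. Chizeck, ``Controllability, stabilizability, and continuous-time Markovian jump linear quadratic control,'' \emph{IEEE Trans. Autom. Control}, vol. 35, no. 7, 1990.

\bibitem{costa} O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, \emph{Continuous-Time Markov Jump Linear Systems}. Springer, 2013.

\bibitem{guo} Z. Guo, ``Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems,'' arXiv:2610.34197, 2026.

\bibitem{xiong} J. Xiong, V. A. Ugrinovskii, and I. R. Petersen, ``Local mode dependent decentralized stabilization of uncertain Markovian jump large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 11, 2009.

\bibitem{yin} G. Yin and C. Zhu, \emph{Hybrid Switching Diffusions: Properties and Applications}. Springer, 2010.

\bibitem{wu} Z. Wu, M. Cui, P. Shi, and H. R. Karimi, ``Stability of stochastic nonlinear systems with state-dependent switching,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 8, 2013.

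\bibitem{chit} S. Chitraganti, S. Aberkane, and C. Aubrun, ``Stochastic stability and stabilization of a class of state-dependent jump linear systems,'' arXiv:1406.7630, 2014.

\bibitem{nguyen} D. H. Nguyen and G. Yin, ``Stability of regime-switching diffusion systems with discrete states belonging to a countable set,'' arXiv:1710.02887, 2017.

\bibitem{shao} J. Shao, L. Wang, and Q. Wu, ``Ergodicity and stability of hybrid systems with piecewise constant type state-dependent switching,'' arXiv:2212.04020, 2022.

\bibitem{peng} G. Peng, J. Chen, and Q. Zhu, ``Distributed stabilization of two interdependent Markov jump linear systems with partial information,'' arXiv:2003.06493, 2020.

\bibitem{fang} Y. Fang and K. A. Loparo, ``Stabilization of continuous-time jump linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, no. 10, 2002.

\bibitem{chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol. 23, 1952.

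\bibitem{walker} S. Walker and N. L. Hjort, ``On Bayesian consistency,'' \emph{J. Roy. Statist. Soc. B}, vol. 63, 2001.

\bibitem{bt} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol. 41, 2000.

\bibitem{ho} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 17, no. 1, 1972.

\bibitem{paz} A. Paz, \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{bc} V. D. Blondel and V. Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol. 36, 2003.

\bibitem{switched} ``Uniform stability of continuous-time switched linear systems is undecidable,'' arXiv:2612.44214.

\end{thebibliography}

\end{document}
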